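# Optimal inference for paired event times without positivity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relative treatment effect and contrasts of restricted mean survival times are interpretable ways of comparing two censored event times from one patient. Munko et al. (2025) proved asymptotic normality of Aalen–Johansen and Kaplan–Meier estimators of these effects, assuming that both survival and follow-up reach a finite horizon with positive probability.

We replace these assumptions by one moment condition, which is also necessary for locally uniform $\sqrt n$-estimation of the relative treatment effect. We then correct the estimators by Kendall-type statistics whose expectation is exactly zero. The correction leaves the bias unchanged and never increases the asymptotic variance.

Under a mild condition on the support of the censoring times, automatic when the first time is uncensored, the corrected estimators attain the exact local asymptotic minimax risk. No smoothness, continuity or identifiability of the joint distributions is needed. The minimax variance can exceed the usual semiparametric information bound by an arbitrarily large factor.

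## 1 Introduction

Trials in precision oncology often use each patient as their own control. The time to progression under the last standard therapy is compared with that under a molecularly guided therapy (Von Hoff, 1998). Such trials are small and often heavily censored, so it matters how much of the recorded information an analysis uses.

Munko et al. (2025), building on Dobler and Möllenhoff (2024), developed tests for this setting based on a relative treatment effect and on restricted mean survival times (RMSTs). Their main theorems give asymptotic normality, with and without studentization, under two positivity assumptions. These assumptions exclude the untruncated progression-free survival ratio. The theorems also leave open whether the estimators are optimal.

We address both points. Several ingredients are borrowed:

- Kendall-type statistics over comparable pairs go back to Oakes (1982), Tsai (1990) and Martin and Betensky (2005).
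- Regression on statistics with mean zero underlies covariate augmentation (Lu and Tsiatis, 2008). We combine it with sample splitting as in Schick (1986).
- Minimax risk over shrinking neighborhoods follows Koshevnik and Levit (1976).

The main new step is a completeness result. Concordances between one event time and the *other* censoring time account for all the variance that can be removed.

Section 2 introduces the model and reviews existing methods. Section 3 contains the estimators and our main Theorems 1–4. Section 4 quantifies the gain, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Model and Motivation

We observe $n$ independent copies of $Z=(Z_1,Z_2)$, where $Z_j=(Y_j,\Delta_j)$, $Y_j=T_j\wedge C_j$ and $\Delta_j=1\{T_j\le C_j\}$. The vectors $\mathbf T=(T_1,T_2)\in(0,\infty)^2$ and $\mathbf C=(C_1,C_2)\in[0,\infty]^2$ are independent and otherwise arbitrary. A *law* $P$ specifies both of their distributions. Munko et al. (2025) take $C_1=\infty$ in their main text and allow general $\mathbf C$ in their appendix.

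For $\delta>0$ and $\tau_1,\tau_2\in(0,\infty]$, the relative treatment effect is $\theta=E\varphi$, where
$$\varphi=1\{T_2\wedge\tau_2>\delta(T_1\wedge\tau_1)\}+\tfrac12\,1\{T_2\wedge\tau_2=\delta(T_1\wedge\tau_1)\}.$$
We allow $\tau:=\min(\delta\tau_1,\tau_2)$ to be infinite. Put
$$T=\min(\delta T_1,T_2,\tau),\quad C=\min(\delta C_1,C_2),\quad V=T\wedge C,\quad I=1\{T\le C\}.$$
Further, let $S(t)=P(T>t)$, $G(t)=P(C>t)$ and $m(t)=E[\varphi\mid T>t]$, with $0/0=0$. The variables $V$, $I$ and $I\varphi$ are observable.

**Aalen–Johansen method.** Let $\hat S,\hat G$ be the product-limit estimators of $S,G$, with events preceding censorings at ties. The estimator of Munko et al. (2025) and its influence function can be written as
$$\hat\theta=\frac1n\sum_{i=1}^n\frac{I_i\varphi_i}{\hat G(V_i-)},\qquad \psi=\frac{I\varphi+(1-I)m(V)}{G(V-)}-\int_{[0,V)}m\,d(1/G)-\theta. \tag{1}$$
They prove $\sqrt n(\hat\theta-\theta)\to\mathcal N(0,\sigma^2)$, where $\sigma^2=E\psi^2$, if $P(T\ge\tau)>0$ and $P(C\ge\tau)>0$. Everything recorded after time $V$ is discarded. Limit theorems for such estimators on the whole line are due to Gill (1983), Stute (1995), Akritas (2000) and Suzukawa (2002). Our Lemma 1 is a uniform version of these.

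**Methods for an uncensored first time.** If $C_1=\infty$, then $T_1$ acts as a covariate, and the efficient influence function is known (Robins and Rotnitzky, 1992; Akritas, 1994). Chen et al. (2023) estimate the distribution of $T_2/T_1$ by kernel smoothing. For recent efficiency analyses with a single censoring time per patient, see Li (2026) and Mao (2026).

**Methods for bivariate censoring.** The classical explicit estimators of a bivariate survival function are inefficient in general (Gill et al., 1995). Van der Laan (1996) obtains efficiency on a rectangle under regularity and positivity conditions, provided that the censoring times are discrete or always observed. The estimator of Quale et al. (2006) is locally efficient: it attains the bound when suitable consistent estimators of both joint distributions are supplied. Our method estimates neither distribution.

## 3 Statistical Inference

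### 3.1 The relative treatment effect

**Assumption 1.** The weight $\omega:=1/G(T-)$ has a finite mean.

The condition $P(C\ge\tau)>0$ alone implies this assumption. We call a family of laws *uniformly integrable* if $\omega$ is uniformly integrable over it.

Order the values of $Z_j$ by time, with an event before a censoring at the same time. For two patients $Z,Z'$, let $\operatorname{sgn}(Z_j,Z_j')\in\{-1,0,1\}$ be the result of comparing them, and let $Z\wedge Z'$ be the componentwise minimum. Call a point *mixed* if exactly one of its two components is an event. For a bounded measurable $w$ that vanishes off the mixed points, define
$$k_w(Z,Z')=\operatorname{sgn}(Z_1,Z_1')\operatorname{sgn}(Z_2,Z_2')\,w(Z\wedge Z'),\qquad g_w(z)=E\,k_w(z,Z').$$

If $Z\wedge Z'$ is mixed, one sign compares two event times and the other compares two censoring times. Exchanging $\mathbf C$ and $\mathbf C'$ therefore preserves $Z\wedge Z'$ and reverses the sign of $k_w$. So does exchanging $\mathbf T$ and $\mathbf T'$. Hence
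$$E[g_w(Z)\mid\mathbf T]=E[g_w(Z)\mid\mathbf C]=0. \tag{2}$$
Let $\mathcal U$ be the closed span of all $g_w$ in $L^2$. Let $\psi_*$ be the residual of $\psi$ after projection on $\mathcal U$, and put $\sigma_*^2=E\psi_*^2$.

To estimate this projection, cut $[0,\infty)$ into $2^l$ intervals, the preimages of the dyadic intervals under $t\mapsto t/(1+t)$. A *cell of level $l$* is the set of mixed points with a given censoring pattern whose two times lie in a given pair of these intervals. Choose deterministic sequences with
$$L_n\to\infty,\qquad \lambda_n\to0,\qquad n\lambda_n^2\to\infty.$$
Let $k$ be the vector with entries $2^{-l/2}k_{1_B}$, where $B$ ranges over the cells of levels $l=1,\dots,L_n$. Then $\|k\|\le1$.

Let $\hat\psi_i$ be obtained from (1) by substituting $\hat\theta$, $\hat G$ and
$$\hat m(t)=\frac1{n\hat S(t)}\sum_{i}\frac{I_i\varphi_i1\{V_i>t\}}{\hat G(V_i-)}.$$
Define
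$$\hat g_i=\frac1{n-1}\sum_{j\ne i}k(Z^{(i)},Z^{(j)}),\qquad U=\frac1{2n}\sum_i\hat g_i,$$
$$\hat\beta=\arg\min_\beta\ \frac1n\sum_i(\hat\psi_i-\beta^\top\hat g_i)^2+\lambda_n\|\beta\|^2,$$
where $Z^{(i)}$ is the observation of patient $i$.

For $n\ge4$, split the sample into halves $A,B$ of sizes $n_A=\lfloor n/2\rfloor$ and $n_B=n-n_A$. A subscript indicates that a statistic is computed from that half alone. We propose
$$\tilde\theta=\hat\theta-\frac{n_A}n\hat\beta_B^\top U_A-\frac{n_B}n\hat\beta_A^\top U_B,\qquad \tilde\sigma^2=\frac1n\sum_i(\hat\psi_i-\hat\beta^\top\hat g_i)^2 .$$

**Theorem 1.** For every $n\ge 4$, $E\tilde\theta=E\hat\theta$. Under Assumption 1,
$$\sqrt n(\tilde\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_*(Z^{(i)})+o_P(1)\xrightarrow{d}\mathcal N(0,\sigma_*^2),$$
and $\operatorname{Var}\varphi\le\sigma_*^2\le\sigma^2\le\infty$ with $\sigma^2$ finite.

**Theorem 2.** Let $\mathcal P$ be a uniformly integrable family on which $\operatorname{Var}\varphi$ is bounded away from zero. Then
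$$\sup_{P\in\mathcal P}\ \sup_x\left|P\big(\sqrt n(\tilde\theta-\theta)/\tilde\sigma\le x\big)-\Phi(x)\right|\to0 .$$
For every data set, $\tilde\sigma^2$ is at most the plug-in variance estimate $n^{-1}\sum_i\hat\psi_i^2$ of $\hat\theta$.

Consequently, the test $1\{\sqrt n(\tilde\theta-\theta_0)/\tilde\sigma>z_{1-\alpha}\}$ of $\theta\le\theta_0$ is consistent and has asymptotic level $\alpha$ uniformly over $\mathcal P$. Under the assumptions of Theorem 3 of Munko et al. (2025), their randomization quantile converges to $z_{1-\alpha}$ and may be used instead.

### 3.2 Optimality

Let $\mathcal N_\varepsilon$ be the set of laws $Q$ that satisfy two conditions:

- the distributions of $Z$ under $Q$ and $P$ are within total variation distance $\varepsilon$;
- $Q(\omega_Q>x)\le2P(\omega_P>x)$ for all $x$.

Let $\ell$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. For a sequence of estimators $\check\theta$, put
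$$\underline R(\check\theta)=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\sup_{Q\in\mathcal N_\varepsilon}E_Q\,\ell\big(\sqrt n(\check\theta-\theta(Q))\big),$$
and define $\overline R$ in the same way with $\limsup$.

**Assumption 2.** For finite $u,v$, if $P(C_1\ge u)>0$ and $P(C_2\ge v)>0$, then $P(C_1\ge u,C_2\ge v)>0$.

This holds if $C_1=\infty$, if $C_1=C_2$, or if $C_1$ and $C_2$ are independent. It also holds whenever follow-up is cut at a point $(w_1,w_2)$ with $P(C_1\ge w_1,C_2\ge w_2)>0$.

**Theorem 3.** Let $\xi$ be standard normal.

(a) Under Assumption 1, $\overline R(\tilde\theta)\le E\ell(\sigma_*\xi)$.

(b) Under Assumptions 1 and 2, every $\check\theta$ satisfies $\underline R(\check\theta)\ge E\ell(\sigma_*\xi)$.

(c) If Assumption 1 fails, every $\check\theta$ satisfies $\underline R(\check\theta)=\sup\ell$.

(d) Let Assumption 1 hold. Suppose that $C_1=\infty$, or that for some $\gamma>0$
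$$P(C_1\ge T_1,\,C_2\ge T_2\mid\mathbf T)\ge\gamma\quad\text{almost surely}. \tag{3}$$
Then $\psi_*$ lies in the closure of the scores $E[h(\mathbf T)\mid Z]$, $h\in L^2$, $Eh=0$. It is therefore also the efficient influence function in the usual sense.

The lower bounds (b) and (c) hold even if the distribution of $\mathbf C$ is known.

### 3.3 Restricted mean survival times

For finite $\tau$, let $\mu_j=E[T_j\wedge\tau]$. Its Kaplan–Meier estimator is $\tau(1-\hat\eta_j)$. Here $\hat\eta_j$ is the estimator in (1) for $T=T_j\wedge\tau$, $C=C_j$ and $\varphi=1-T/\tau$.

The correction above turns this into an estimator $\tilde\mu_j$, with regression residuals $\hat r_{ji}$ on the scale of $\mu_j$. Studentize $\tilde\mu_2-\tilde\mu_1$ by the root mean square of $\hat r_{2i}-\hat r_{1i}$. Studentize $\log(\tilde\mu_2/\tilde\mu_1)$ by that of $\hat r_{2i}/\tilde\mu_2-\hat r_{1i}/\tilde\mu_1$.

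**Theorem 4.** Impose the conditions on $\omega$ for both $j=1,2$. Then the asymptotic statements of Theorems 1, 2 and 3(a), (b), (d) hold for $\mu_2-\mu_1$ and for $\log(\mu_2/\mu_1)$. The role of $\varphi$ is played by
$$T_2\wedge\tau-T_1\wedge\tau\qquad\text{and}\qquad\frac{T_2\wedge\tau}{\mu_2}-\frac{T_1\wedge\tau}{\mu_1},$$
respectively. For uniformity in the second case, $\mu_1$ and $\mu_2$ must be bounded away from zero.

## 4 Size of the efficiency gain

Let $N(t)=\varphi1\{T\le t\}+m(t)1\{T>t\}$ and $N_*(t)=E[\varphi\mid T_1,\,T_21\{T_2\le t\}]$.

**Theorem 5.** Consider $\theta$ under Assumption 1.

(a) If $\gamma=P(C\ge\tau)>0$, then $\gamma\sigma^2\le\sigma_*^2\le\sigma^2$. The constant $\gamma$ is sharp.

(b) If $C_1=\infty$, then
$$\sigma^2-\sigma_*^2=\int E\big(N_*(t)-N(t)\big)^2\,d(1/G)(t).$$
This is strictly positive whenever $\mathbf T$ has a continuous positive density on $(0,\infty)^2$ and $P(0<C_2<\tau)>0$.

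**Example 1.** Let $T_1,T_2$ be independent standard exponential variables. Let $\delta=1$ and $C_1=\infty$, and let $C_2$ be exponential with rate $\lambda$.

For $\tau=\infty$, Assumption 1 holds exactly when $\lambda<2$. Given $T>t$, the variable $N_*(t)$ is uniform on $(0,1)$. Formula (A2) and Theorem 5 give
$$\sigma^2=\frac1{2(2-\lambda)},\qquad\sigma_*^2=\Big(1-\frac\lambda6\Big)\sigma^2.$$

For $\lambda=1$ and $\tau_1=\tau_2=\tau<\infty$, put $a=e^{-\tau}$. Then $\sigma^2=(1-a)/2$ and $\sigma^2-\sigma_*^2=(1-a)^2(2+a)/24$. The choice $\tau=1.2$ is one of the simulation settings of Munko et al. (2025). There the uncorrected estimator asymptotically needs about 15% more patients.

The usual information bound is computed from submodels dominated by $P$. It is at most $E\psi_0^2$ for any $\psi_0(Z)$ with $E[\psi_0\mid\mathbf T]=\varphi-E\varphi$. The next example shows that, outside the cases of Theorem 3(d), this bound can be far too optimistic.

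**Example 2.** Fix $b\in(0,1/2]$. Let $\mathbf T$ have positive mass exactly at the points $(j,j)$ and $(j,j+2)$, $j\ge1$, with mass $(1-b)/2$ at each of $(1,1)$ and $(2,2)$. Let $\mathbf C$ equal $(\infty,0)$ or $(0,\infty)$ with probability $1/3$ each, and $(c,c)$ with probability $p_c>0$ for $c=0,1,\dots$.

Consider $\mu_2-\mu_1$ with $\tau=2$, so that $\varphi=1\{\mathbf T=(1,3)\}$. Assumptions 1 and 2 hold. Let $f$ be the indicator of the odd integers from 3 on. The observable variable
$$3f(T_2)1\{\mathbf C=(0,\infty)\}-3f(T_1)1\{\mathbf C=(\infty,0)\}$$
has conditional mean $\varphi$ given $\mathbf T$. Hence the usual bound is at most $6b$.

Now truncate both times at a large integer $\nu$. For each $j<\nu$, add mass $(-1)^{j+1}x$ at $(j,j)$ and mass $(-1)^jx$ at $(j,(j+2)\wedge\nu)$. This changes $\mu_2-\mu_1$ by $-x$. It leaves the law of $T_1$ unchanged and alters that of $T_2$ only at 1 and 2.

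The Fisher information for $x$ is at most $8/3+\sum_{c\ge1}p_cK_c$. Here $K_c$ is the supremum over $\nu$ of the information under censoring at $(c,c)$. It is finite, because that information is the same for all $\nu>c+2$. Choose $p_1,p_2,\dots$ so small that the sum is at most $1/3$.

For large $\nu$ and small $x$, these laws belong to $\mathcal N_\varepsilon$. Hájek's bound (Section A.4) and Theorem 4 then give $\sigma_*^2\ge1/3$, however small $b$ is.

## 5 Discussion

For the relative treatment effect, Assumption 1 is exactly the condition for locally uniform estimation at rate $\sqrt n$. Under Assumption 2, the constant $\sigma_*$ cannot be improved. The proofs of Theorems 1, 2 and 3(a), (b), (d) cover every functional of the form described in Section A.1, including the bivariate survival function at a fixed point.

We have not proved the lower bound when both Assumption 2 and (3) fail. The estimator is then still valid and asymptotically no worse than $\hat\theta$. We claim no rate at which its variance approaches $\sigma_*^2$ and no finite-sample exactness. The choice of $\lambda_n$ in small trials calls for a simulation study.

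## A Proofs

### A.1 Preliminaries

Let $\mathcal J\subset\{1,2\}$ be nonempty and $\delta_j>0$. Put $T=\tau\wedge\min_{j\in\mathcal J}\delta_jT_j$ and $C=\min_{j\in\mathcal J}\delta_jC_j$. Let $\varphi\in[0,1]$ be a function of $T$ and the indicators $1\{\delta_jT_j>T\}$, $j\in\mathcal J$. All our estimands are built from such means $\theta=E\varphi$, and we keep the earlier notation.

Let $\Lambda$ be the cumulative hazard of $T$, and put $N(0-)=m(0-)=\theta$. We have $dm=-(E[\varphi\mid T=t]-m)\,d\Lambda$. Thus $N$ is a martingale consisting of one compensated jump of size at most one. In particular, $|dm|\le d\Lambda$ and $d\langle N\rangle\le1\{T\ge t\}\,d\Lambda$. Integration by parts in (1) gives
$$\psi=\int_{[0,V]}\frac{dN(t)}{G(t-)}. \tag{A1}$$
It follows that $E[\psi\mid\mathbf T]=\varphi-\theta$ and $E[\psi\mid\mathbf C]=0$. With $v(t)=E(\varphi-N(t))^2=S(t)\operatorname{Var}(\varphi\mid T>t)$, Fubini's theorem gives
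$$E\psi^2=\int\frac{-dv(t)}{G(t-)}=\operatorname{Var}\varphi+\int v\,d(1/G)\le E[\varphi^2\omega]. \tag{A2}$$
This also holds for signed $\varphi$.

**Lemma 1.** Over a uniformly integrable family, $\psi^2$ is uniformly integrable, and uniformly
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\psi_i+o_P(1),\qquad n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_P(1).$$

*Proof.* All stochastic orders below are uniform over the family. Let $K$ bound $E\omega$. Let $\kappa(a)$ bound $E[\omega;\mathcal E]$ over events $\mathcal E$ of probability at most $a$, with $\kappa(a)\to0$ as $a\to0$. Put $V_{\max}=\max_iV_i$.

We use two inequalities, valid for all laws and all $x>1$.

- With probability at least $1-1/x$, $\hat S\le xS$ on $[0,V_{\max}]$ (Gill, 1980, Theorem 3.2.1).
- With probability at least $1-xe^{1-x}$, $nP(V\ge t)\le x\,\#\{i:V_i\ge t\}$ on $[0,V_{\max}]$ (Wellner, 1978).

Since $n\hat S(t-)\hat G(t-)=\#\{i:V_i\ge t\}$, they imply
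$$B_n:=\sup_{t\le V_{\max}}G(t-)/\hat G(t-)=O_P(1).$$

Fix $a\in(0,1)$ and let $t_a=\max\{t:S(t-)\ge a\}$. Then $S(t_a)\le a$, $G(t_a-)\ge a/K$ and $\Lambda(t_a)\le1/a$. The probability of being at risk is bounded below on $[0,t_a)$. The Dvoretzky–Kiefer–Wolfowitz inequality and the Duhamel equation therefore give $\sup_{t<t_a}|\hat G(t)-G(t)|=o_P(1)$.

The part of (A1) over $[0,t_a]$ is bounded by $K/a$. The rest has second moment at most $\kappa(a)$. Hence $\psi^2$ is uniformly integrable.

*Linearization.* Integration by parts, as in (A1), gives the identity
$$\frac1n\sum_i\int_{[0,V_i]}\frac{dN_i(t)}{\hat G(t-)}=\hat\theta-\theta+\hat S(V_{\max})m(V_{\max}).$$
Indeed, at each censoring time $c<V_{\max}$ the terms containing $m(c)$ cancel by the definition of $\hat G$.

For the last term, note that $S(t)^2\le P(V>t)\,E[\omega;T>t]$, and that $nP(V>t)=O_P(1)$ at $t=V_{\max}$. Thus $S(V_{\max})=o_P(1)$ and
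$$nS(V_{\max})^2\le O_P(1)\,\kappa(S(V_{\max}))=o_P(1).$$
So the last term is $o_P(n^{-1/2})$.

Replacing $\hat G$ by $G$ on the left changes it by a martingale integral. After multiplication by $\sqrt n$, its predictable variation is at most
$$o_P(1)/a+(B_n+1)^2\,\frac1n\sum_i\int_{(t_a,V_i]}G(t-)^{-2}\,d\Lambda(t).$$
The last average has mean $E[\omega;T>t_a]\le\kappa(a)$. Apply Lenglart's inequality and let $a\downarrow0$ to obtain the first assertion.

*Estimated influence function.* We have $\hat\psi_i=\int_{[0,V_i]}d\hat N_i(t)/\hat G(t-)$, where $\hat N_i$ uses $\hat m$ in place of $m$. We split this integral at $t_a$.

Write
$$\hat S(t)\hat m(t)=\hat\theta-\frac1n\sum_i\frac{I_i\varphi_i1\{V_i\le t\}}{\hat G(V_i-)},$$
and use the analogous formula for $\hat S$. The uniform law of large numbers gives $\sup_{t\le t_a}S(t)|\hat m(t)-m(t)|=o_P(1)$. So $\hat m$ converges uniformly on $[0,t_a)$, where $m$ has variation at most $1/a$. The value $\hat m(t_a)$ enters only for patients with $T_i>t_a$, whose proportion is $S(t_a)+o_P(1)$. Formula (1), stopped at $t_a$, now shows that the parts of $\hat\psi_i$ and $\psi_i$ over $[0,t_a]$ differ by $o_P(1)$ in empirical mean square.

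At an event time $t$, the number $\hat m(t-)$ is the average of $\hat N_i(t)$ over the risk set. Hence the increments of $\hat\psi_i$ at $t$ sum to zero over $i$. Their sum of squares is at most the number of events at $t$ divided by $\hat G(t-)^2$. Earlier increments are constant over that risk set, so increments at different times are empirically orthogonal.

The part of $\hat\psi_i$ beyond $t_a$ therefore has empirical mean square at most
$$B_n^2\,\frac1n\sum_iI_i\omega_i^21\{T_i>t_a\}.$$
The last average has mean at most $\kappa(a)$. Let $a\downarrow0$. ∎

### A.2 Proof of Theorems 1 and 2

The statistic $U_A$ has mean zero and is independent of $\hat\beta_B$, which is bounded for fixed $n$. The same holds with $A$ and $B$ exchanged. Hence $E\tilde\theta=E\hat\theta$. Comparing $\hat\beta$ with $\beta=0$ gives the last assertion of Theorem 2.

Now work uniformly over a uniformly integrable family. Put $g(z)=Ek(z,Z')$, and let $\beta_n$ minimize
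$$J(\beta)=E(\psi-\beta^\top g)^2+\lambda_n\|\beta\|^2.$$
Write $\psi_n=\psi-\beta_n^\top g$ and $\sigma_n^2=E\psi_n^2$. Comparison with $\beta=0$ shows that $\|\beta_n\|$ and $\|\hat\beta\|$ are $O_P(\lambda_n^{-1/2})$.

Since $\|k\|\le1$, we have $E\|\hat g_i-g(Z^{(i)})\|^2\le1/(n-1)$. The empirical means of $\psi g$ and $gg^\top$ have errors $O_P(n^{-1/2})$ in the Euclidean and Frobenius norms, whatever the dimension. Lemma 1 and $n\lambda_n^2\to\infty$ give, for each $M$,
$$\sup_{\|\beta\|\le M\lambda_n^{-1/2}}\left|\Big(\frac1n\sum_i(\hat\psi_i-\beta^\top\hat g_i)^2\Big)^{1/2}-\big(E(\psi-\beta^\top g)^2\big)^{1/2}\right|=o_P(1). \tag{A3}$$

It follows that $J(\hat\beta)-J(\beta_n)=o_P(1)$. For every $\beta$, we have $J(\beta)-J(\beta_n)\ge\|(\beta-\beta_n)^\top g\|_2^2$. Hence $\|(\hat\beta-\beta_n)^\top g\|_2=o_P(1)$, and $\tilde\sigma=\sigma_n+o_P(1)$ by (A3). The same argument applies to $\hat\beta_A$ and $\hat\beta_B$.

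By Hoeffding's decomposition, $U_A$ is the average of $g$ over $A$ plus a remainder with expected squared norm $O(n^{-2})$. Conditionally on $B$, the variable
$$\sqrt n\Big(\hat\beta_B^\top U_A-\frac1{n_A}\sum_{i\in A}\beta_n^\top g(Z^{(i)})\Big)$$
has mean zero and variance
$$O\big(\|(\hat\beta_B-\beta_n)^\top g\|_2^2+\|\hat\beta_B\|^2/n\big)=o_P(1).$$
Treating the other half in the same way, we obtain
$$\sqrt n(\tilde\theta-\theta)=n^{-1/2}\sum_i\psi_n(Z^{(i)})+o_P(1). \tag{A4}$$

The Lindeberg condition holds uniformly, because $\psi^2$ is uniformly integrable and $|\beta_n^\top g|=o(\sqrt n)$. By (2), $E[\psi_n\mid\mathbf T]=\varphi-\theta$, so $\sigma_n^2\ge\operatorname{Var}\varphi$. This proves Theorem 2.

Now fix $P$. If $s\in L^2$ is orthogonal to $g_{1_B}$ for all cells $B$, then the finite signed measure $B\mapsto E[s\,g_{1_B}]$ vanishes. So the cells already span $\mathcal U$.

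For every finitely supported $\beta$ and all large $n$,
$$\sigma_n^2\le E(\psi-\beta^\top g)^2+\lambda_n\|\beta\|^2. \tag{A5}$$
Thus $\|\psi_n-\psi_*\|_2^2=\sigma_n^2-\sigma_*^2\to0$. Theorem 1 follows from (A4), with $\sigma^2<\infty$ by (A2). ∎

### A.3 Completeness of the concordance statistics

Call a bounded variable $f$ *local* if $E[f\mid\mathbf C]=0$ and $f$ is a function of $(Z_1\wedge z_1,Z_2\wedge z_2)$ for some $z$ with $P(Z_1\ge z_1,Z_2\ge z_2)>0$.

**Lemma 2.** Assume (3). If $s\in L^2(Z)$ is orthogonal to $\mathcal U$ and $E[s\mid\mathbf T]=0$, then $E[sf]=0$ for every local $f$.

We first recall the martingale calculus for one censored variable (Ritov and Wellner, 1988; Efron and Johnstone, 1990). Let $X,D$ be independent, at least one of them with a continuous law. Let $Z=(Y,\Delta)$ be the censored observation. Write $Z^v$ for $Z$ if $Y\le v$, and for a dummy value otherwise.

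For $f\in L^2(Z)$, define the *coefficient* $f^\circ(y,d)=f(y,d)-E[f\mid Y>y]$. Let $M_1,M_0$ be the counting process martingales of events and censorings, with cumulative hazards $\Lambda_1,\Lambda_0$. Then
$$E[f\mid Z^v]=Ef+\int_{[0,v]}f^\circ(\cdot,1)\,dM_1+\int_{[0,v]}f^\circ(\cdot,0)\,dM_0 .$$
We call the two integrals the *event part* and the *censoring part* of $f$ up to $v$. They have the following properties.

- Event parts are orthogonal to censoring parts. The part of type $d$ has second moment $E[(f^\circ)^2(1-\Lambda_d\{Y\});\Delta=d,Y\le v]$.
- A function $E[h(X)\mid Z]$ has no censoring part. Its event coefficient is $h(y)-E[h(X)\mid X>y]$.
- An event part equals $E[h(X)\mid Z]$, where $h$ is the same integral against the uncensored martingale of $X$. We call $h$ its *lift*. The lift has mean zero. Its second moment is that of the event part with the additional weight $1/P(D\ge y)$, provided this is finite.

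The same statements hold with $X$ and $D$ exchanged.

*Proof of Lemma 2.*

**Step 0: removing ties.** On the ordered set of values of $Z_j$, let $\pi_j$ be the average of the laws of $(T_j,1)$ and $(C_j,0)$. Replace each of these two variables, with value $x$, by $\pi_j(\{y<x\})+\upsilon\,\pi_j(\{x\})$, using independent uniform variables $\upsilon$.

This produces independent vectors $X,D$ with continuous marginals on $[0,1]$. Almost surely, $X_j<D_j$ if and only if $T_j\le C_j$, and the old data are functions of the new data. Condition (3), locality and the vanishing conditional mean of $s$ carry over.

Orthogonality to $\mathcal U$ also carries over. Condition a kernel for the new data on the old variables. If the old observations are tied in some coordinate, the result is zero by symmetry. Otherwise it is an old kernel with an averaged weight.

From now on, $Z,Y,\Delta$ refer to $X,D$. Put $\bar S(u,v)=P(X_1>u,X_2>v)$. By (3), $\bar S(u,v)>0$ implies $P(D_1>u,D_2>v)\ge\gamma$.

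We use three kinds of univariate models:

- the *margin*, which is the law of $Z_1$;
- the *tail* $u$, which is the law of $Z_2$ given $Y_1>u$;
- the *line* $z_1$, which is the law of $Z_2$ given $Z_1=z_1$.

In the tail $u$, the independent latent variables are $X_2\mid X_1>u$ and $D_2\mid D_1>u$. On an event line $(t,1)$, they are $X_2\mid X_1=t$ and $D_2\mid D_1>t$. On a censoring line $(t,0)$, they are $X_2\mid X_1>t$ and $D_2\mid D_1=t$. In each model at least one latent law is continuous, and in the margin and the tails both are.

A function of $Z$ induces a function in each model by conditional expectation. We use jointly measurable versions throughout. The function $E[h(X)\mid Z]$ has no censoring part in any of these models, and $E[h(D)\mid Z]$ has no event part. By (2), both are orthogonal to $\mathcal U$.

**Step 1: the constraint.** Given a mixed value $Z\wedge Z'=z$, there are four possibilities for which patient attains each minimum. They are equally likely, because exchanging $X,X'$ and exchanging $D,D'$ permutes them transitively.

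Thus $E[s(Z)k_w(Z,Z')]=0$ for all $w$ implies
$$s(z)-E[s\mid Z_1=z_1,Y_2>y_2]=E[s\mid Y_1>y_1,Z_2=z_2]-E[s\mid Y_1>y_1,Y_2>y_2] \tag{A6}$$
for almost every mixed $z$ under the measure $P(Y_1>y_1,Y_2>y_2)\,P(Z\in dz)$.

The first factor of this measure is positive at almost every mixed observation. For example, given $D_2=y_2$ and $X_2>y_2$, continuity of $X_1$ gives $\bar S(X_1,y_2)>0$ almost surely. So (A6) holds for almost every mixed observation. It says that, at mixed points, the coefficient on the line $z_1$ equals the coefficient in the tail $y_1$.

**Step 2: removing event parts.** Let $h_1(X)$ be the lift of the event part of $s$ in the margin, plus the lift of its event part on the line $(X_1,1)$. By (3), $h_1\in L^2$.

The function $s'=s-E[h_1\mid Z]$ has mean zero and satisfies (A6). It has no event part in the margin or on event lines.

**Step 3: a local representation.** Fix $u_0,v_0$ with $\bar S(u_0,v_0)>0$, and put $\rho=P(Y_1>u_0,Y_2>v_0)>0$. Let $h_0(D)$ be the sum of the lifts of three censoring parts of $s'$:

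- that in the margin, up to $u_0$;
- that on the line $(D_1,0)$, up to $v_0$, multiplied by $1\{D_1\le u_0\}$;
- that in the tail $u_0$, up to $v_0$, multiplied by $1\{D_1>u_0\}$.

Each term has second moment at most $E s'^2/\bar S(u_0,v_0)$. Let $h_2(X)$ be $1\{X_1>u_0\}$ times the lift of the event part of $s'$ in the tail $u_0$. By (3),
$$Eh_2^2\le Es'^2/\gamma. \tag{A7}$$

Put $r=s'-E[h_0+h_2\mid Z]$. This function has mean zero and satisfies (A6). By construction it has three further properties.

1. Both of its parts vanish in the margin up to $u_0$.
2. Both of its parts vanish in the tail $u_0$ up to $v_0$.
3. For $t\le u_0$ and up to $v_0$, it has no event part on the line $(t,1)$ and no censoring part on the line $(t,0)$.

For $u\le u_0$, define
$$e(u)=E\Big[\big(E[r\mid Y_1>u,Z_2^{v_0}]\big)^2;\,Y_1>u\Big].$$
By property 1, $e(u)$ is the integral of the squared coefficient in the tail $u$ over $\{Y_1>u,Y_2\le v_0\}$. By property 2, $e(u_0)=0$.

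Consider an event line $(t,1)$ with $t\le u_0$. By properties 1 and 3, only its censoring part remains up to $v_0$. By (A6), the coefficient of this part is that of the tail $t$. For $v\le v_0$,
$$P(Y_2\in dv,\Delta_2=0\mid Z_1=(t,1))\le P(D_2\in dv\mid D_1>t)\le\rho^{-1}P(Y_1>t,Y_2\in dv,\Delta_2=0).$$
The second moment on this line, up to $v_0$, is therefore at most $e(t)/\rho$. The same argument applies to censoring lines, with $X$ and $D$ exchanged.

With $\bar r=E[r\mid Z_1^{u_0},Z_2^{v_0}]$, Jensen's inequality gives
$$e(u)\le E[\bar r^2;Y_1>u]\le\rho^{-1}E[e(Y_1);u<Y_1\le u_0].$$
The function $e$ is bounded and $Y_1$ has a continuous law. Gronwall's inequality yields $e=0$ and $\bar r=0$. Hence
$$E[s'\mid Z_1^{u_0},Z_2^{v_0}]=E[h_0+h_2\mid Z_1^{u_0},Z_2^{v_0}]. \tag{A8}$$

**Step 4: the boundary.** Let $a_u$ be the event coefficient of $s'$ in the tail $u$. Let $\Lambda^u$ be the cumulative hazard of $X_2$ given $X_1>u$.

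For $u\le u_0$, (A8) shows that $a_u$ agrees on $[0,v_0]$ with the event coefficient of $E[h_2\mid Z]$ in the tail $u$. Since $E[h_2\mid X_1>u]=0$, the martingale representation gives
$$-\int_0^{v_0}a_u\,d\Lambda^u=E[h_2\mid X_1>u,X_2>v_0].$$
By (A7) and the Cauchy–Schwarz inequality,
$$\bar S(u,v_0)\left|\int_0^{v_0}a_u\,d\Lambda^u\right|\le\big(\bar S(u_0,v_0)\,Es'^2/\gamma\big)^{1/2}.$$

The left side does not depend on $u_0$. By continuity, we can choose $u_0\ge u$ with $\bar S(u_0,v_0)$ positive and arbitrarily small. So the integral vanishes whenever $\bar S(u,v_0)>0$. Therefore $a_u=0$ almost everywhere, for every $u$.

**Step 5: conclusion.** Step 4 shows that $h_2=0$. By (A6), it also shows that $s'$ has no event part on censoring lines. Thus $s'$ has no event part in the margin or on any line.

The function $E[h_1\mid Z]$ has only event parts there, so it is orthogonal to $s'$. It is also orthogonal to $s$, because $E[s\mid X]=0$. Hence $E[h_1\mid Z]=0$ and $s=s'$.

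For a local $f$, choose $(u_0,v_0)$ as the point given by its definition. Then (A8) gives $E[sf]=E[h_0(D)f]=0$. ∎

Let $\mathcal S=\{E[h(\mathbf T)\mid Z]:h\in L^2,\ Eh=0\}$.

**Lemma 3.** Under (3), $\psi_*\in\mathcal S$.

*Proof.* We first show that $\psi$ lies in the closed span of the local variables. If $S(t)>0$, the integral (A1) stopped at $t$ is local. To see this, take $z_j=(t/\delta_j,0)$ for $j\in\mathcal J$, and the smallest possible value for any other coordinate. These integrals converge to $\psi$ as $t$ increases to the upper endpoint $t^*$ of $T$, except for a possible jump at $t^*$.

That jump is a mean-zero linear combination of the indicators $1\{Z\ge z\}$ with $z_j\in\{(t^*/\delta_j,1),(t^*/\delta_j,0)\}$ for $j\in\mathcal J$. Let $z^0$ be the smallest of these points. The jump is then a linear combination of the variables
$$1\{Z\ge z\}-P(Z\ge z\mid Z\ge z^0)\,1\{Z\ge z^0\}.$$
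Each of them is either zero or local.

The space $\mathcal S$ is closed, since $E(E[h\mid Z])^2\ge E[h^2\Delta_1\Delta_2]\ge\gamma Eh^2$. Let $s$ be the residual of $\psi_*$ after projection on $\mathcal S$. Then $E[s\mid\mathbf T]=0$. Moreover $s\perp\mathcal U$, because $\psi_*$ and $\mathcal S$ are both orthogonal to $\mathcal U$. Lemma 2 gives
$$Es^2=E[s\psi_*]=E[s\psi]=0.\qquad ∎$$

### A.4 Proof of Theorem 3

We use Hájek's local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Suppose that a one-parameter family is differentiable in quadratic mean at 0, with information $\mathcal I>0$, and that the estimand has derivative $\dot\theta$ there. Then, for every sequence of estimators, the lower limit of the maximal risk over any fixed neighborhood of 0 is at least $E\ell(\dot\theta\,\mathcal I^{-1/2}\xi)$.

**(a)** The family $\mathcal N_1$ is uniformly integrable. Fix a finitely supported $\beta$. By the argument for (A3), the quantity $E_Q(\psi_Q-\beta^\top g_Q)^2$ can be estimated consistently, uniformly over $\mathcal N_1$.

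This quantity is therefore continuous in total variation on $\mathcal N_1$. Indeed, for a fixed sample size, samples from sufficiently close laws can be coupled to agree with high probability. Now (A5) gives
$$\lim_{\varepsilon\downarrow0}\limsup_n\sup_{Q\in\mathcal N_\varepsilon}\sigma_n(Q)\le\sigma_*(P).$$
The assertion follows from (A4) and the uniform Lindeberg condition.

**(b)** We approximate $P$ by laws that satisfy (3). Let $c_j$ be the upper endpoint of $C_j$. There are two cases.

- If $c_j<\infty$ and $P(C_j=c_j)>0$, recode $T_j>c_j$ as $T_j=c_j+1$, and $C_j=c_j$ as $C_j=\infty$. This only renames the largest value of $Z_j$. It changes neither $\mathcal U$ nor, by Assumption 1, $\varphi$ and $\psi$. Put $w_j^\nu=\infty$.
- Otherwise choose $w_j^\nu<c_j$ with $w_j^\nu\uparrow c_j$.

Let $Q_\nu$ be the law obtained by replacing $T_j$ with $T_j\wedge w_j^\nu$. By Assumption 2, it satisfies (3) after the recoding. Its observation is a function of $Z$ and differs from $Z$ with probability tending to zero. Its weight $\omega$ is at most the original one.

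A kernel for the truncated data is a kernel for the original data whose weight is supported on $\{y_1<w_1^\nu,\,y_2<w_2^\nu\}$. Hence $\mathcal U(Q_\nu)\subset\mathcal U(P)$.

The truncated score $\varphi^\nu$ equals $\varphi$ unless $T\ge\min_{j\in\mathcal J}\delta_jw_j^\nu$. By Assumption 1, the probability of this event tends to zero. The corresponding influence function $\psi^\nu$ is (A1) applied to $\varphi^\nu$. Linearity and (A2) give
$$\|\psi^\nu-\psi\|_2^2\le E[(\varphi^\nu-\varphi)^2\omega]\to0.$$
Consequently,
$$\sigma_*(Q_\nu)\ge\operatorname{dist}(\psi^\nu,\mathcal U(P))\to\sigma_*(P). \tag{A9}$$

Fix a large $\nu$. For a bounded $h$ with mean zero, multiply the distribution of $\mathbf T$ under $Q_\nu$ by $1+xh$. For small $|x|$, the resulting laws lie in $\mathcal N_\varepsilon$. Their score is $s_h=E[h\mid Z]$, and
$$\dot\theta=E[\varphi^\nu h]=E[\psi_*^\nu s_h].$$
By Lemma 3, we can make $s_h$ arbitrarily close to $\psi_*^\nu$. Then $\dot\theta^2/\mathcal I$ approaches $\sigma_*^2(Q_\nu)$. Hájek's theorem and (A9) prove (b). The case $\sigma_*=0$ is trivial.

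**(c)** Fix $\rho\in(0,1)$ and $M<\infty$. Draw $t$ from the distribution of $T$, and put
$$h(t)=M\wedge\frac1{G(\rho^4t-)}.$$
Given $t$, let $(\delta T_1,T_2)$ take values in $\{\rho^4t,\rho^2t\}\times\{\rho^3t,\rho t\}$. Give probability $(1+xh(t))/4$ to each of $(\rho^4t,\rho^3t)$ and $(\rho^2t,\rho t)$. Give probability $(1-xh(t))/4$ to each of the other two points.

Mix this distribution, with weight $\varepsilon'<\min(\varepsilon,1)$, into the original distribution of $\mathbf T$. The new value of $T$ is smaller than $t$, so the mixture lies in $\mathcal N_\varepsilon$. The score $\varphi$ equals 0 at $(\rho^2t,\rho^3t)$ and 1 at the other three points. Hence $\dot\theta=\varepsilon'Eh/4$.

Reveal $t$, $\mathbf C$ and the mixture component, which can only increase the information. If $C<\rho^4t$, one coordinate is censored whatever its value, and the marginal law of the other does not depend on $x$. Therefore
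$$\mathcal I\le\varepsilon'E[h^2G(\rho^4t-)]\le\varepsilon'Eh.$$
If $\mathcal I=0$, the law of $Z$ does not depend on $x$ although $\theta$ does, and the assertion is immediate. Otherwise $\dot\theta^2/\mathcal I\ge\varepsilon'Eh/16$. By monotone convergence, this tends to $\varepsilon'E\omega/16=\infty$ as $M\uparrow\infty$ and $\rho\uparrow1$.

**(d)** Under (3), this is Lemma 3. The case $C_1=\infty$ is treated in Section A.6. ∎

### A.5 Proof of Theorem 4

Each $\mu_j$ is an affine function of a mean of the form considered in Section A.1. The maps from $\hat\psi$ to $\hat\beta$ and from $\psi$ to $\psi_n$ and $\psi_*$ are linear. Hence Section A.2, Lemma 3, (A9) and the proof of Theorem 3(a) apply to every fixed linear combination of the two functionals. So does the argument for $C_1=\infty$ in Section A.6. This proves the assertions for the difference.

By polarization, the residuals also estimate the covariance matrix in the joint version of (A4). The delta method then gives the limit theorems and the upper bound for the logarithmic ratio. They are uniform when $\mu_1,\mu_2$ are bounded away from zero. This is the case on $\mathcal N_\varepsilon$ for small $\varepsilon$, by the continuity argument in the proof of Theorem 3(a).

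Along the submodels in the proof of Theorem 3(b), the derivative of the logarithmic ratio is that of the linear combination with weights $-1/\mu_1(Q_\nu)$ and $1/\mu_2(Q_\nu)$. These weights converge as $\nu\to\infty$, which gives the lower bound. ∎

### A.6 Proof of Theorem 5

**(b)** Let $C_1=\infty$ and $N_*(0-)=E[\varphi\mid T_1]$. Define
$$\psi^\dagger=N_*(0-)-\theta+\int_{[0,C_2]}\frac{dN_*(t)}{G(t-)}.$$
As in (A2), we have $E[\psi^\dagger\mid\mathbf T]=\varphi-\theta$ and
$$\|\psi^\dagger\|_2^2=\operatorname{Var}\varphi+\int E(\varphi-N_*(t))^2\,d(1/G)(t)\le E[\varphi^2\omega]. \tag{A10}$$

Replacing $1/G$ by $M\wedge(1/G)$ gives an element of $\mathcal S$, by optional stopping at the independent time $C_2$. So $\psi^\dagger$ lies in the closure of $\mathcal S$. Since $E[\psi_*-\psi^\dagger\mid\mathbf T]=0$, it is the projection of $\psi_*$ on that closure.

Construct $Q_\nu$ as in Section A.4, but without truncating $T_1$. Condition (3) still holds. Lemma 3 gives $\sigma_*(Q_\nu)=\|\psi^\dagger(\varphi^\nu)\|_2$, which tends to $\|\psi^\dagger\|_2$ by linearity and (A10). By (A9), $\sigma_*\le\|\psi^\dagger\|_2$. Hence $\psi_*=\psi^\dagger$, which also completes the proof of Theorem 3(d).

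Subtracting (A10) from (A2) gives the stated formula, because $N(t)$ is a conditional expectation of $N_*(t)$.

Now let $\mathbf T$ have a continuous positive density, and fix $0<t<\tau$. On $\{T>t,\,T_1=x\}$ with $t<\delta x<\tau$, we have
$$N_*(t)=P(T_2>\delta x\mid T_1=x,T_2>t).$$
This is smaller than one and tends to one as $\delta x\downarrow t$. So $N_*(t)$ is not almost surely constant on $\{T>t\}$. The integrand is therefore positive throughout $(0,\tau)$, which proves the strict inequality.

**(a)** In (A2), we have $v\le\operatorname{Var}\varphi$, and $1/G\le1/\gamma$ on $[0,\tau)$. Thus $\gamma\sigma^2\le\operatorname{Var}\varphi\le\sigma_*^2$.

For sharpness, let $C_1=\infty$, $P(C_2=\infty)=\gamma$ and $P(C_2=0)=1-\gamma$. Let $T_2$ be a function of $T_1$ such that $\operatorname{Var}\varphi>0$. Then (A2) gives $\sigma^2=\operatorname{Var}\varphi/\gamma$, whereas (A10) gives $\sigma_*^2=\operatorname{Var}\varphi$. ∎
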